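# A SHORT PROOF OF THE EXISTENCE AND UNIFORM BOUNDEDNESS OF OPTIMAL SOLUTIONS OF VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Zaslavski's theorems on bounded good and minimal solutions of infinite horizon variational problems, and on the uniform boundedness of approximate solutions with bounded endpoints. The state lies in a closed convex set $K\subset R^n$. The integrand is continuous and convex in the velocity. Uniformly in time, it is bounded on bounded sets, coercive in the state and superlinear in the velocity. The proof rests on one fact: any curve can be turned into a loop at a fixed point for a bounded extra cost. Two uniform continuity assumptions of the original theorems are not needed, and minimality, originally proved for $K=R^n$, is obtained for every closed convex $K$.

## Introduction

Variational problems on a half-line appear in the theory of economic growth (Gale [4], von Weizsäcker [8]) and in continuum mechanics (Leizarowitz and Mizel [7]). The cost

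$$\int_0^T f(t,x(t),x'(t))\,dt$$

usually diverges as $T\to\infty$, so optimality has to be expressed by comparisons on finite intervals. A trajectory is *good*, in the sense of Leizarowitz [6], if no competitor gains an unbounded amount over it. It is *minimal*, in the sense of Aubry and Le Daeron [1], if none of its finite pieces can be improved with the endpoints kept fixed.

Zaslavski [10] proved that, for a large space of nonautonomous integrands, a bounded good trajectory starts from every point of a closed convex set $K$. His bounds are locally uniform in the integrand, and the trajectory is minimal when $K=R^n$. For applications and later developments see [9], [11] and [12, Chapter 10].

The proof in [10] samples trajectories at equally spaced times and analyzes the excursions of the resulting discrete system according to their length and height. A chain of nested neighborhoods and seven lemmas then leads back to continuous time. Minimality requires a separate theorem on the uniform continuity of the value function. We know of no earlier proof that is substantially shorter.

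Here a single construction replaces this analysis. We cut a curve at its first and last visits to a fixed ball, and obtain a loop at a fixed point whose cost is larger by at most a constant (Proposition 3.1). Loops can be concatenated freely. It follows that each piece of an approximate solution with bounded endpoints is, up to a constant, cheaper than *every* curve on the same time interval (Proposition 3.2). Boundedness, goodness and the dichotomy of [10] are read off from this inequality. Minimality is proved by inserting a short segment at a point of differentiability.

Several ingredients are borrowed. From [10] come the comparison of a distant trajectory with a constant one, the elementary estimate in Proposition 2.2, the passage to a limit of finite horizon solutions, and the derivation of the dichotomy from almost monotonicity. Estimates of the optimal cost up to a bounded error go back, for autonomous systems, to [6]. Short affine connections are a standard tool for locally bounded integrands; see Dal Maso and Frankowska [3, Section 4]. Apart from basic real analysis, the only result we use without proof is the classical lower semicontinuity theorem on a compact interval, on which [10] relies as well.

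Section 1 contains the statements and Section 2 two standard facts. The comparison inequality is established in Section 3, and the theorems are deduced from it in Section 4.

## 1. Statements of main results

Fix a nonempty closed convex set $K\subset R^n$, a constant $a>0$ and an increasing function $\psi:[0,\infty)\to[0,\infty)$ which tends to infinity. Let $\mathfrak N$ consist of the continuous functions $f:[0,\infty)\times K\times R^n\to R$ such that

(Ai) $f(t,x,u)$ is convex in $u$;

(Aii) $f$ is bounded on $[0,\infty)\times E$ whenever $E\subset K\times R^n$ is bounded;

(Aiii) $f(t,x,u)\ge\max\{\psi(|x|),\ \psi(|u|)|u|\}-a$.

A base of neighborhoods of $f\in\mathfrak N$ is formed by the sets

$$V(f,N,\epsilon)=\{g\in\mathfrak N:\ |g(t,x,u)-f(t,x,u)|\le\epsilon\ \text{ for } t\ge0,\ x\in K,\ |x|,|u|\le N\},\tag{1.1}$$

where $N,\epsilon>0$.

The space $\mathfrak M$ of [10] is the subset of $\mathfrak N$ defined by two further continuity assumptions, called (Aiv) and (Av) there. Its basic entourages require the inequality in (1.1) together with a bound on $(|f|+1)/(|g|+1)$. Hence, for $f\in\mathfrak M$, the set $V(f,N,\epsilon)\cap\mathfrak M$ is a neighborhood of $f$ in $\mathfrak M$. The statements below therefore contain the statements of [10] that carry the same numbers.

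A *curve* is a function from a closed subinterval of $[0,\infty)$ into $K$ which is absolutely continuous on compact intervals. Its *cost* on $[s,t]$ is

$$I^f(s,t,x)=\int_s^t f(r,x(r),x'(r))\,dr\in(-\infty,\infty].$$

For $0\le s<t$ and $\xi,\eta\in K$, let $U^f(s,t,\xi,\eta)$ be the infimum of this cost over curves with $x(s)=\xi$ and $x(t)=\eta$. It is finite, because the affine curve is admissible. Put $\sigma^f(s,t,\xi)=\inf_{\eta\in K}U^f(s,t,\xi,\eta)$.

A curve $x$ on $[0,\infty)$ is *$(f)$-good* if for every curve $y$ on $[0,\infty)$ there is a real number $M_y$ with

$$I^f(0,T,y)\ge M_y+I^f(0,T,x)\quad\text{for all }T>0.$$

It is *$(f)$-minimal* if $I^f(s,t,x)=U^f(s,t,x(s),x(t))$ whenever $0\le s<t$.

**Theorem 1.1.** *To every $f\in\mathfrak N$ and $z\in K$ one can assign an $(f)$-good curve $Z^f_z$ with $Z^f_z(0)=z$, in such a way that the following assertions hold.*

*1. Every curve $y$ on $[0,\infty)$ has one of two properties:*

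*(i) $I^f(0,T,y)-I^f(0,T,Z^f_z)\to\infty$ as $T\to\infty$;*

*(ii) this difference is bounded on $(0,\infty)$, and $y$ is bounded.*

*2. Given $f\in\mathfrak N$ and $M>0$, there are a neighborhood $V$ of $f$ and $S>0$ such that $|Z^g_z(t)|\le S$ for all $g\in V$, all $z\in K$ with $|z|\le M$, and all $t\ge0$.*

*3. Given $f\in\mathfrak N$ and $M>0$, there are a neighborhood $V$ of $f$ and $Q>0$ such that*

$$I^g(T_1,T_2,Z^g_z)\le I^g(T_1,T_2,y)+Q$$

*for all $g\in V$, all $z\in K$ with $|z|\le M$, all $0\le T_1<T_2$ and all curves $y$ on $[T_1,T_2]$.*

*4. Each $Z^f_z$ is $(f)$-minimal.*

In [10], Assertion 3 carries the restriction $|y(T_1)|\le M$, and Assertion 4 the restriction $K=R^n$.

**Corollary 1.1.** *For $f\in\mathfrak N$ and $z\in K$, the $(f)$-good curves are exactly those with property (ii).*

**Theorem 1.2.** *Given $f\in\mathfrak N$, there are a neighborhood $V$ of $f$ and $S>0$ such that $\limsup_{t\to\infty}|y(t)|<S$ whenever $g\in V$ and $y$ is $(g)$-good.*

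**Theorem 1.3.** *Given $f\in\mathfrak N$ and $M_1,M_2,c>0$, there are a neighborhood $V$ of $f$ and $S>0$ with the following property. Let $g\in V$, $T_1\ge0$, $T_2\ge T_1+c$, and let $v$ be a curve on $[T_1,T_2]$. Then $|v|\le S$ on $[T_1,T_2]$ in each of these cases:*

*(i) $|v(T_1)|,|v(T_2)|\le M_1$ and $I^g(T_1,T_2,v)\le U^g(T_1,T_2,v(T_1),v(T_2))+M_2$;*

*(ii) $|v(T_1)|\le M_1$ and $I^g(T_1,T_2,v)\le\sigma^g(T_1,T_2,v(T_1))+M_2$.*

## 2. Preliminary results

Adding $a$ to every integrand adds $a(t-s)$ to all costs on $[s,t]$ and does not change the differences $g-f$. None of the statements is affected. From now on we therefore assume that every $g\in\mathfrak N$ satisfies

$$g(t,x,u)\ge\max\{\psi(|x|),\ \psi(|u|)|u|\}\ge0.\tag{2.1}$$

In particular, restricting a curve to a subinterval does not increase its cost. Intervals reduced to a point are allowed and have cost zero.

We use the following form of Tonelli's lower semicontinuity theorem (see Berkovitz [2], Ioffe [5]).

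*Let $F:[s,t]\times R^n\times R^n\to[0,\infty)$ be continuous, and convex in its last variable. Let $x_k,x:[s,t]\to R^n$ be absolutely continuous, with $x_k\to x$ uniformly and $x_k'\to x'$ weakly in $L^1$. Then*

$$\int_s^tF(r,x,x')\,dr\le\liminf_{k\to\infty}\int_s^tF(r,x_k,x_k')\,dr.$$

It applies to $g\in\mathfrak N$ through $F(r,x,u)=g(r,\pi(x),u)$, where $\pi$ is the nearest point projection onto $K$.

**Proposition 2.1.** *Let $g\in\mathfrak N$, and let $x_k:[0,k]\to K$, $k=1,2,\dots$, be curves with $x_k(0)=z$. Suppose that $\sup_{k\ge T}I^g(0,T,x_k)<\infty$ for every $T>0$. Then a subsequence converges locally uniformly to a curve $Z$ on $[0,\infty)$, and along this subsequence*

$$I^g(s,t,Z)\le\liminf_k I^g(s,t,x_k),\qquad 0\le s\le t.\tag{2.2}$$

*Proof.* By (2.1), for large $\rho$ the integral of $|x_k'|$ over $\{r\in[0,T]:|x_k'(r)|\ge\rho\}$ is at most $I^g(0,T,x_k)/\psi(\rho)$. Thus on each $[0,T]$ the $x_k'$ are uniformly integrable and the $x_k$ are equicontinuous. The Dunford–Pettis theorem and a diagonal argument give a subsequence with $x_k'\to u$ weakly in $L^1(0,T)$ for every $T$. Then $x_k(t)\to Z(t):=z+\int_0^tu$ pointwise, and locally uniformly by equicontinuity. Since $K$ is closed, $Z$ is a curve. Tonelli's theorem gives (2.2). ∎

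**Proposition 2.2.** *For $A,c>0$ there is a number $S(A,c)>0$ such that, for every $g\in\mathfrak N$ and $s\ge0$, each curve with $I^g(s,s+c,x)\le A$ satisfies $|x|\le S(A,c)$ on $[s,s+c]$.*

*Proof.* Choose $\rho>0$ with $\psi(\rho)>\max\{1,A/c\}$. By (2.1), $|x|<\rho$ at some point of the interval, since otherwise the cost would exceed $A$. Also by (2.1), $|x'|\le\rho+g(r,x,x')$ almost everywhere, so the length of $x$ is at most $\rho c+A$. Take $S(A,c)=\rho+\rho c+A$. ∎

## 3. Loops and the comparison inequality

Fix $\bar z\in K$ for the rest of the paper. We also write $\bar z$ for the constant curve. A *loop* on $[s,t]$ is a curve $w$ with $w(s)=w(t)=\bar z$.

Let $f\in\mathfrak N$ and $M,c>0$ be given. Put $\tau=c/2$ and $b=1+\sup_{t\ge0}f(t,\bar z,0)$. Choose $R\ge\max\{M,|\bar z|\}$ with $\psi(R)\ge b$, and set

$$B=\{x\in K:|x|\le R\},\qquad N=R+2R/\tau,\qquad V=V(f,N,1),$$

$$L=\tau\bigl(1+\sup\{f(t,x,u):\ t\ge0,\ x\in K,\ |x|,|u|\le N\}\bigr).$$

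The numbers $b$ and $L$ are finite by (Aii), and $b\tau\le L$. Every $g\in V$ has three properties:

(a) $g(t,\bar z,0)\le b$ for all $t$;

(b) $g(t,x,u)\ge b$ whenever $x\in K\setminus B$;

(c) the affine curve joining two points of $B$ on an interval of length $\tau$ costs at most $L$.

Property (a) follows from (1.1), and (b) from (2.1). For (c), note that the affine curve stays in the convex set $B$ and has speed at most $2R/\tau$.

**Proposition 3.1.** *Let $g\in V$ and $0\le s\le t$. For every curve $y$ on $[s,t]$ there is a loop $w$ on $[s,t]$ with*

$$I^g(s,t,w)\le I^g(s,t,y)+2L.$$

*Proof.* Consider the compact set $E=\{r:\ s+\tau\le r\le t-\tau,\ y(r)\in B\}$.

If $E$ is empty, then (b) and (2.1) give $I^g(s,t,y)\ge b(t-s-2\tau)\ge b(t-s)-2L$. By (a) we may take $w=\bar z$.

Otherwise let $p=\min E$ and $q=\max E$. Define

$$w=\bar z\ \text{ on }[s,p-\tau]\cup[q+\tau,t],\qquad w=y\ \text{ on }[p,q],$$

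and interpolate affinely on the two remaining intervals. By (c), these two pieces together cost at most $2L$. The curve $y$ is outside $B$ on $[s+\tau,p)$ and on $(q,t-\tau]$. Hence (a) and (b) give

$$I^g(s,p-\tau,w)\le b(p-\tau-s)\le I^g(s,p,y),$$

$$I^g(q+\tau,t,w)\le b(t-\tau-q)\le I^g(q,t,y).$$

Adding the costs of the five pieces of $w$ proves the claim. ∎

**Proposition 3.2.** *Let $g\in V$, $T_1\ge0$, $T_2\ge T_1+c$, $\xi,\eta\in B$ and $D\ge0$. Suppose that a curve $v$ on $[T_1,T_2]$ satisfies*

$$I^g(T_1,T_2,v)\le U^g(T_1,T_2,\xi,\eta)+D.\tag{3.1}$$

*Then for every $[s,t]\subset[T_1,T_2]$ and every curve $y$ on $[s,t]$,*

$$I^g(s,t,v)\le I^g(s,t,y)+D+10L.\tag{3.2}$$

*Proof.* Apply Proposition 3.1 to $v$ on $[T_1,s]$, to $y$ on $[s,t]$, and to $v$ on $[t,T_2]$. The three loops join into a curve $w$ with

$$I^g(T_1,T_2,w)\le I^g(T_1,s,v)+I^g(s,t,y)+I^g(t,T_2,v)+6L.$$

Now apply Proposition 3.1 to $w$ on $[T_1+\tau,T_2-\tau]$. Extend the resulting loop affinely to the value $\xi$ at $T_1$ and the value $\eta$ at $T_2$. By (c),

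$$U^g(T_1,T_2,\xi,\eta)\le I^g(T_1,T_2,w)+4L.$$

Combine these two inequalities with (3.1). The costs of $v$ on $[T_1,s]$ and $[t,T_2]$ are finite by (3.1), and cancelling them gives (3.2). ∎

## 4. Proof of Theorems 1.1–1.3

**Construction of $Z^g_z$.** For $g\in\mathfrak N$, $z\in K$ and each integer $k\ge1$, choose a curve $x_k$ on $[0,k]$ with

$$x_k(0)=z,\qquad x_k(k)=\bar z,\qquad I^g(0,k,x_k)\le U^g(0,k,z,\bar z)+1/k.\tag{4.1}$$

Given $f\in\mathfrak N$ and $M>0$, take $V,b,L$ from Section 3 with $c=1$, and put $Q=10L+1$. If $g\in V$ and $|z|\le M$, Proposition 3.2 yields

$$I^g(s,t,x_k)\le I^g(s,t,y)+Q\tag{4.2}$$

for $0\le s\le t\le k$ and every curve $y$ on $[s,t]$.

The particular choice $f=g$, $M=|z|+1$, $y=\bar z$ shows that Proposition 2.1 applies to $(x_k)$. Fix a subsequence as in that proposition, and let $Z^g_z$ be its limit. This curve starts at $z$ and depends only on $g$ and $z$.

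Now let $f$ and $M$ be arbitrary again. For $g\in V$ and $|z|\le M$, relations (2.2) and (4.2) give

$$I^g(s,t,Z^g_z)\le I^g(s,t,y)+Q\tag{4.3}$$

for $0\le s\le t$ and every curve $y$ on $[s,t]$. Taking $y=\bar z$, we obtain

$$I^g(t,t+1,Z^g_z)\le b+Q,\qquad t\ge0.\tag{4.4}$$

**Lemma 4.1.** *Let $g\in V$, $z\in K$, $|z|\le M$, and let $y$ be a curve on $[0,\infty)$. Put $\Delta(T)=I^g(0,T,y)-I^g(0,T,Z^g_z)$. Then either $\Delta(T)\to\infty$ as $T\to\infty$, or $\Delta$ is bounded and*

$$|y(t)|\le S(b+2Q+1,1)\quad\text{for all large }t.\tag{4.5}$$

*Proof.* By (4.3),

$$\Delta(t)\ge\Delta(s)-Q,\qquad 0\le s\le t.$$

This also holds if $\Delta(s)=\infty$, because then $\Delta(t)=\infty$. Let $d=\sup\Delta$. If $d=\infty$, the inequality shows that $\Delta(t)\to\infty$.

If $d<\infty$, then $-Q\le\Delta\le d$, since $\Delta(0)=0$. Choose $s$ with $\Delta(s)\ge d-1$. For $t\ge s$ we have $\Delta(t)\ge d-1-Q$, so by (4.4)

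$$I^g(t,t+1,y)=I^g(t,t+1,Z^g_z)+\Delta(t+1)-\Delta(t)\le b+2Q+1.$$

Proposition 2.2 gives (4.5). ∎

**Lemma 4.2.** *For all $g\in\mathfrak N$ and $z\in K$, the curve $Z=Z^g_z$ is $(g)$-minimal.*

*Proof.* Let $y$ be a curve on $[T_1,T_2]$ which agrees with $Z$ at both endpoints. Choose $s>T_2$ at which $Z$ is differentiable, and extend $y$ to $[0,s]$ by setting $y=Z$ outside $[T_1,T_2]$. Since $Z$ has finite cost on $[0,s]$, it suffices to show that $I^g(0,s,Z)\le I^g(0,s,y)$.

Put $\lambda=|Z'(s)|+1$. By (Aii) there is $C$ such that $g(t,x,u)\le C$ whenever $|x|\le|Z(s)|+\lambda$ and $|u|\le\lambda$. All sufficiently small $h\in(0,1)$ satisfy $|Z(s+h)-Z(s)|<\lambda h$. Fix such an $h$. For all large $k$ in the subsequence defining $Z$,

$$|x_k(s+h)-Z(s)|<\lambda h.$$

The affine function on $[s,s+h]$ from $Z(s)$ to $x_k(s+h)$ takes values in the convex set $K$ and costs at most $Ch$.

Follow $y$ on $[0,s]$, this affine function on $[s,s+h]$, and $x_k$ on $[s+h,k]$. The resulting curve joins $z$ to $\bar z$. Comparing it with $x_k$ by (4.1) and cancelling the common last piece, we find

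$$I^g(0,s,x_k)\le I^g(0,s+h,x_k)\le I^g(0,s,y)+Ch+1/k.$$

Let $k\to\infty$, using (2.2), and then let $h\to0$. ∎

*Proof of Theorem 1.1.* Assertion 3 is (4.3). Assertion 2 follows from (4.4) and Proposition 2.2, with $S=S(b+Q,1)$. Next take $g=f$ and $M=|z|+1$. Then (4.3) with $s=0$ shows that $Z^f_z$ is $(f)$-good. Lemma 4.1 gives Assertion 1, because a continuous function satisfying (4.5) is bounded. Assertion 4 is Lemma 4.2. ∎

*Proof of Corollary 1.1.* If $y$ is $(f)$-good, comparison with $Z^f_z$ excludes property (i), so (ii) holds. Conversely, under (ii) the costs of $y$ and of the good curve $Z^f_z$ on $[0,T]$ differ by a bounded amount, so $y$ is good. ∎

*Proof of Theorem 1.2.* Take $z=\bar z$, $M=|\bar z|+1$ and the corresponding $V,b,Q$. If $g\in V$ and $y$ is $(g)$-good, the function $\Delta$ of Lemma 4.1 is bounded above. Hence (4.5) holds, and $S=S(b+2Q+1,1)+1$ has the required property. ∎

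*Proof of Theorem 1.3.* Take $V,b,L$ from Section 3 for $f$, $M=M_1$ and the given $c$. In case (i), relation (3.1) holds with $\xi=v(T_1)$, $\eta=v(T_2)$ and $D=M_2$. In case (ii) it holds with the same $\xi$ and $D$ and with $\eta=\bar z$, because $\sigma^g(T_1,T_2,\xi)\le U^g(T_1,T_2,\xi,\bar z)$. In both cases, (3.2) with $y=\bar z$ gives

$$I^g(s,s+c,v)\le bc+M_2+10L,\qquad T_1\le s\le T_2-c.$$

The intervals $[s,s+c]$ cover $[T_1,T_2]$. By Proposition 2.2, $|v|\le S(bc+M_2+10L,\,c)$ on $[T_1,T_2]$. ∎
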